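\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage[page]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}

\title{A short proof of efficient estimation of causal effects\\ with instrumental variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a binary instrument, the average treatment effect, the effect among the treated, and the local average treatment effect are identified, under different structural assumptions, by three averages of the conditional Wald ratio. Levis, Kennedy and Keele (2024) showed that sample-split estimators of these averages are asymptotically linear up to explicit second-order remainders, and efficient when the remainders are negligible. In this work, we give a shorter and self-contained proof of their theorem. All three remainders follow from a one-line identity for the error of a Newton step, applied first to the regression functions and then to the ratios built from them. For the local effect, the argument removes one assumption and identifies the leading bias. It also yields the remainders for projections of conditional effects, where we show that the stated conditions need to be strengthened.
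\end{abstract}

\section{Introduction}

When treatment and outcome share unmeasured causes, an instrumental variable (IV) may still allow a causal effect to be learned from data. Which effect is learned depends on what else is assumed. Homogeneity conditions lead to the average treatment effect (ATE) or the average effect among the treated (ATT) \citep{hernan2006,wang2018}, and monotonicity leads to the local average treatment effect (LATE) \citep{imbens1994}.

\citet{levis2024} organize these identification results and propose an estimator for each effect. Their main estimation result, Theorem 1, expands the error of each estimator as an average of the efficient influence function plus products of nuisance errors. Their proof derives three von Mises expansions separately, each time working down to the errors in the two instrument arms and then regrouping terms. It relies on external lemmas for efficiency and for sample splitting, and treats the numerator and denominator of the LATE estimator with separate expansions.

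In this paper, we prove the same theorem from one observation: the quantities involved are ratios, and each bias correction is a Newton step for the linear equation that defines the ratio. This holds for the ATT and the LATE, for the conditional Wald ratio, and also for the regression functions inside it. A Newton step taken with the wrong slope leaves an error equal to the initial error times the relative error in the slope. Any bias in the residual is simply divided by the slope and carried along. Each step can therefore use the result of an earlier one without reopening it, and the remainders come out already in product form. The limit theory then needs only Chebyshev's inequality, the law of large numbers and the central limit theorem. We prove the efficiency statement directly as well.

\subsection{Other Related Work}

The ingredients are classical, and our contribution is their arrangement. One-step estimators have long been understood as Newton steps \citep[Section 5.7]{vdv1998}. The case $r=0$ of Lemma~\ref{lem:newton} below is equivalent to an auxiliary identity that \citet{levis2024} use for the Wald ratio. Our first step is the familiar bias calculation for augmented inverse probability weighting \citep{robins1994}, and \citet{rotnitzky2021} study product-form biases in general. Studying a ratio through a linear residual is the device of \citet{anderson1949} and \citet{fieller1954}.

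The influence function for the ATE is due to \citet{wang2018}. \citet{syrgkanis2019} and \citet{frauen2022} use such functions to correct an initial estimate of the conditional effect, and the latter analyze the conditional bias of the correction. For the LATE, see \citet{ogburn2015} and \citet{takatsu2023}. Building an influence function from those of simpler pieces is advocated by \citet{kennedy2022} and automated by \citet{luedtke2024}; we do the same with exact remainders. Our sample-splitting bound is Lemma 2 of \citet{kennedy2020}, reproved here. The passage from a von Mises expansion to efficiency follows the idea of Lemma 2 of \citet{kennedy2023}; see \citet{chen2026} for related arguments based on dense families of bounded scores.

\section{Notation and Core Assumptions}

We observe an iid sample $O_1,\dots,O_n$ of $O=(X,Z,A,Y)\sim P$, with covariates $X$, instrument $Z\in\{0,1\}$, treatment $A$ and outcome $Y$. Omitting the argument $X$, let
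\begin{gather*}
\pi_z=P[Z=z\mid X],\qquad \mu_z=\E(Y\mid X,Z=z),\qquad \lambda_z=\E(A\mid X,Z=z),\\
\gamma=\mu_1-\mu_0,\qquad \delta=\lambda_1-\lambda_0,\qquad \Psi=\gamma/\delta,\qquad \rho=\E(A\mid X),
\end{gather*}
and put $p=\E(A)$ and $\Delta=\E(\delta)$. The functionals corresponding to the ATE, ATT and LATE are
\[
\xi=\E(\Psi),\qquad \zeta=\E(A\Psi)/p=\E(\rho\Psi)/p,\qquad \chi=\E(\gamma)/\Delta .
\]
We write $\theta$ for any one of them. No causal assumption is needed below. The model consists of all laws for which the target is defined, in the following sense.

\begin{assumption}[Well-defined target]\label{ass:defined}
$A$ and $Y$ are integrable, $0<\pi_1<1$ almost surely, and the expectations defining $\theta$ are finite. For $\xi$ and $\zeta$, $\delta\neq0$ almost surely. For $\zeta$, $A$ is binary and $p>0$. For $\chi$, $\Delta\ne0$.
\end{assumption}

A bar marks a quantity computed from another collection $\bar P$ of nuisance values with nonzero denominators. We keep the relations $\bar\pi_0=1-\bar\pi_1$, $\bar\gamma=\bar\mu_1-\bar\mu_0$, $\bar\delta=\bar\lambda_1-\bar\lambda_0$ and $\bar\Psi=\bar\gamma/\bar\delta$. The values $\bar\rho,\bar p,\bar\Delta,\bar\theta$ may be arbitrary. A hat marks the case of fitted values $\widehat P$.

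\begin{assumption}[Sample splitting]\label{ass:split}
$\widehat P$ is computed from a training sample independent of $O_1,\dots,O_n$.
\end{assumption}

Throughout, $\Pn$ is the sample mean, $\E$ integrates over $O\sim P$ with fitted values held fixed, and $\|f\|^2=\E(f^2)$.

We use the standard notion of efficiency \citep[Section 25.3]{vdv1998}. A function $g$ in the space $L_2^0(P)$ of mean-zero, square-integrable functions is the \emph{nonparametric efficient influence function} of $\theta$ if
\[
\frac{d}{d\epsilon}\theta(P_\epsilon)\Big|_{\epsilon=0}=\E(gs)
\]
along a family of regular submodels whose scores $s$ form a dense linear subspace of $L_2^0(P)$. By density, any larger family along which $\theta$ has an influence function gives the same $g$. The \emph{efficiency bound} is the supremum of the Cram\'er--Rao bounds, $\sup_s\{\E(gs)\}^2/\E(s^2)=\mathrm{Var}(g)$.

\section{Efficient Estimation and Inference}

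We begin with the identity on which everything rests, and then turn to marginal and conditional effects. The remaining proofs are given in the Appendices.

\begin{lemma}[Newton step]\label{lem:newton}
Let $t,\bar t,d,\bar d,r$ be functions of a variable $W$, or constants when $W=\emptyset$, with $\bar d\ne0$. If $\E(G\mid W)=d(t-\bar t)+r$, then
\[
\E\Big(\bar t+\frac{G}{\bar d}\;\Big|\;W\Big)=t+\frac{(\bar d-d)(\bar t-t)+r}{\bar d}.
\]
\end{lemma}

\begin{proof}
After subtracting $t$ and multiplying by $\bar d$, both sides equal $\bar d(\bar t-t)-d(\bar t-t)+r$.
\end{proof}

\subsection{Marginal Parameters}\label{sec:marginal}

Define
\[
\phi_y=\gamma+\frac{2Z-1}{\pi_Z}(Y-\mu_Z),\qquad
\phi_a=\delta+\frac{2Z-1}{\pi_Z}(A-\lambda_Z),\qquad
T=\Psi+\frac{\phi_y-\Psi\phi_a}{\delta},
\]
and
\begin{equation}\label{eq:IF}
\dot\xi=T-\xi,\qquad
\dot\zeta=\frac{A(\Psi-\zeta)+\rho(T-\Psi)}{p},\qquad
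\dot\chi=\frac{\phi_y-\chi\phi_a}{\Delta}.
\end{equation}
We write $\dot\theta(\bar P)$ for these functions evaluated at $\bar P$. As is implicit in \citet{levis2024}, we take $\dot\theta$ to be square-integrable under the true law, and likewise $\phi_y$ and $\phi_a$ when $\theta=\chi$. The biases of $\bar\phi_y$, $\bar\phi_a$ and $\bar T$ given $X$ will turn out to be
\begin{gather*}
b_y=(\bar\pi_1-\pi_1)\sum_{z=0}^1\frac{\bar\mu_z-\mu_z}{\bar\pi_z},\qquad
b_a=(\bar\pi_1-\pi_1)\sum_{z=0}^1\frac{\bar\lambda_z-\lambda_z}{\bar\pi_z},\\
b_\Psi=\frac{(\bar\delta-\delta)(\bar\Psi-\Psi)+b_y-\bar\Psi b_a}{\bar\delta}.
\end{gather*}

\begin{lemma}\label{lem:VM}
Under Assumption~\ref{ass:defined}, whenever $\dot\theta(\bar P)$ is $P$-integrable,
\[
\bar\theta+\E\{\dot\theta(\bar P)\}=\theta+R_\theta(\bar P,P),
\]
where
\begin{align*}
R_\xi&=\E(b_\Psi),\\
R_\zeta&=\big[(\bar p-p)(\bar\zeta-\zeta)+\E\{\bar\rho\, b_\Psi-(\bar\rho-\rho)(\bar\Psi-\Psi)\}\big]\big/\bar p,\\
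R_\chi&=\big[(\bar\Delta-\Delta)(\bar\chi-\chi)+\E(b_y-\bar\chi b_a)\big]\big/\bar\Delta .
\end{align*}
In particular, $\E(\dot\theta)=0$.
\end{lemma}

Substituting the definitions of $\phi_y,\phi_a,T$ and $b_y,b_a,b_\Psi$ gives the influence functions and remainders of \citet[Lemma 2]{levis2024}, term for term. The proof consists of four uses of Lemma~\ref{lem:newton}, with the following inputs.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c}
t & W & G & d & r\\ \hline
\mu_z & X & 1(Z=z)(Y-\bar\mu_z) & \pi_z & 0\\
\Psi & X & \bar\phi_y-\bar\Psi\bar\phi_a & \delta & b_y-\bar\Psi b_a\\
\chi & \emptyset & \bar\phi_y-\bar\chi\bar\phi_a & \Delta & \E(b_y-\bar\chi b_a)\\
\zeta & \emptyset & A(\bar\Psi-\bar\zeta)+\bar\rho(\bar T-\bar\Psi) & p & \E\{\bar\rho\, b_\Psi-(\bar\rho-\rho)(\bar\Psi-\Psi)\}
\end{array}
\]
Every term of $R_\theta$ contains two errors as factors, and this leads to the next result.

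\begin{corollary}\label{cor:EIF}
Under Assumption~\ref{ass:defined}, $\dot\theta$ is the nonparametric efficient influence function of $\theta$, for each $\theta\in\{\xi,\zeta,\chi\}$.
\end{corollary}

The estimators of \citet{levis2024} are
\[
\widehat\xi=\xi(\widehat P)+\Pn\dot\xi(\widehat P),\qquad
\widehat\zeta=\zeta(\widehat P)+\Pn\dot\zeta(\widehat P),\qquad
\widehat\chi=\frac{\Pn\widehat\phi_y}{\Pn\widehat\phi_a},
\]
where $\theta(\widehat P)$ denotes the initial value $\bar\theta$ at $\bar P=\widehat P$. Let $R_y=\E(b_y)$ and $R_a=\E(b_a)$, also evaluated at $\bar P=\widehat P$. We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:defined} and~\ref{ass:split} hold.
\begin{enumerate}
\item[(i)] For $\theta\in\{\xi,\zeta\}$, if $\|\dot\theta(\widehat P)-\dot\theta\|=o_P(1)$, then
\[
\widehat\theta-\theta=\Pn\dot\theta+R_\theta(\widehat P,P)+o_P(n^{-1/2}).
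\]
\item[(ii)] If $\|\widehat\phi_y-\phi_y\|+\|\widehat\phi_a-\phi_a\|=o_P(1)$, then
\[
\widehat\chi-\chi=\Pn\dot\chi+\frac{R_y-\chi R_a}{\Delta+o_P(1)}+o_P(n^{-1/2}).
\]
\item[(iii)] If, in addition, $R_\theta(\widehat P,P)=o_P(n^{-1/2})$ in (i), or $R_y-\chi R_a=o_P(n^{-1/2})$ in (ii), then the corresponding estimator satisfies
\[
\sqrt n(\widehat\theta-\theta)\overset{d}{\to}\mathcal N\{0,\mathrm{Var}(\dot\theta)\},
\]
and $\mathrm{Var}(\dot\theta)$ is the nonparametric efficiency bound.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains Theorem 1 of \citet{levis2024}. Their norm conditions for $\xi$ and $\zeta$ are printed without dots, but refer to the influence functions, as their proof shows. For $\chi$ they also assume that $|\Pn\widehat\phi_a|$ is almost surely bounded away from zero, which we do not need.

They state the remainder for $\chi$ as $O_P(R_y+R_a)$. This must be read as $O_P(|R_y|+|R_a|)$, which part (ii) implies. The signed sum is not enough: if $\widehat\mu_z-\mu_z=-(\widehat\lambda_z-\lambda_z)$, then $R_y+R_a=0$, whereas $R_y-\chi R_a=-(1+\chi)R_a$.
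\end{remark}

\subsection{Conditional Effects via Projection Parameters}\label{sec:projection}

Let $V$ be a function of $X$, and suppose the conditional laws of $O$ given $V$ satisfy Assumption~\ref{ass:defined}. Computing $\theta$, $p$ and $\Delta$ under these laws gives functions $\theta(V)$, $p(V)$ and $\Delta(V)$. Let $T_\theta$ be the function $\theta+\dot\theta$ from \eqref{eq:IF} with the constants replaced by these functions. Similarly, let $R_\theta(V)$ be the remainder in Lemma~\ref{lem:VM} at $\bar P=\widehat P$, with the same replacement and with $\E(\,\cdot\mid V)$ in place of $\E$.

Given a weight $w(V)\geq0$ and a working model $m_\beta(V)$ with gradient $M_\beta(V)$, the target $\beta_0$ minimizes $\E[w\{\theta(V)-m_\beta\}^2]$. The estimating function of \citet{levis2024} is
\[
\varphi_\beta=wM_\beta\,(T_\theta-m_\beta).
\]
We take $\varphi_{\beta_0}$ to be square-integrable and to satisfy the first-order condition $\E(\varphi_{\beta_0})=0$. The estimator $\widehat\beta$ solves $\Pn\widehat\varphi_{\widehat\beta}=o_P(n^{-1/2})$.

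\begin{theorem}\label{thm:projection}
Suppose Assumption~\ref{ass:split} holds, and that:
\begin{enumerate}
\item[(1)] for every $\epsilon_n\downarrow0$, $\sup_{|\beta-\beta_0|\le\epsilon_n}|(\Pn-\E)(\widehat\varphi_\beta-\widehat\varphi_{\beta_0})|=o_P(n^{-1/2})$;
\item[(2)] $\widehat\beta-\beta_0=o_P(1)$ and $\|\widehat\varphi_{\beta_0}-\varphi_{\beta_0}\|=o_P(1)$;
\item[(3)] $\beta\mapsto\E(\bar\varphi_\beta)$ is differentiable at $\beta_0$, uniformly in $\bar P$, with derivative $\bar J$, where $J$ is invertible and $\widehat J=J+o_P(1)$.
\end{enumerate}
Then
\[
\widehat\beta-\beta_0=-J^{-1}\Pn\varphi_{\beta_0}+O_P(|R_{n,\theta}|)+o_P(n^{-1/2}),
\qquad R_{n,\theta}=\E\{wM_{\beta_0}R_\theta(V)\}.
\]
\end{theorem}

The conclusion, including the three formulas for $R_{n,\theta}$, is that of Theorem 2 of \citet{levis2024}, but two hypotheses differ. In place of (1), they assume a Donsker property for each fixed nuisance value. Condition (1) asks for the corresponding equicontinuity along the fitted values. For a linear model $m_\beta=\beta^Tg(V)$, it follows from the central limit theorem when $wgg^T$ is square-integrable. In (2), they assume $L_2$ consistency of the nuisance functions rather than of the estimating function. Appendix~\ref{app:example} shows that the conclusion can fail under their hypotheses as stated.

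\section{Discussion}

The remainders for the ATE, ATT and LATE look different when written in full, but they have a common origin. Each ratio in the definition of the target contributes the product of its own error and the error in its denominator. The ATT has one further term, because it averages the product $\rho\Psi$. Keeping these contributions nested is what shortens the proof.

The argument uses no uniform bounds on the outcome, the instrument propensity or the instrument strength. Such bounds remain useful for checking the hypotheses of Theorem~\ref{thm:main}: when the coefficients in $R_\theta$ are bounded, the Cauchy--Schwarz inequality controls each term by a product of two $L_2$ errors. Our results concern a fixed law $P$, and do not address instruments that weaken as $n$ grows.

\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1949)]{anderson1949}
Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics}, 20, 46--63.

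\bibitem[Chen et~al.(2026)]{chen2026}
Chen, Y., Kennedy, E. H., and Balakrishnan, S. (2026). On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.

\bibitem[Fieller(1954)]{fieller1954}
Fieller, E. C. (1954). Some problems in interval estimation. \emph{Journal of the Royal Statistical Society, Series B}, 16, 175--185.

\bibitem[Frauen and Feuerriegel(2022)]{frauen2022}
Frauen, D. and Feuerriegel, S. (2022). Estimating individual treatment effects under unobserved confounding using binary instruments. arXiv:2208.08544.

\bibitem[Hern\'an and Robins(2006)]{hernan2006}
Hern\'an, M. A. and Robins, J. M. (2006). Instruments for causal inference: an epidemiologist's dream? \emph{Epidemiology}, 17, 360--372.

\bibitem[Imbens and Angrist(1994)]{imbens1994}
Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica}, 62, 467--475.

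\bibitem[Kennedy(2022)]{kennedy2022}
Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.

\bibitem[Kennedy et~al.(2020)]{kennedy2020}
Kennedy, E. H., Balakrishnan, S., and G'Sell, M. (2020). Sharp instruments for classifying compliers and generalizing causal effects. \emph{Annals of Statistics}, 48, 2008--2030.

\bibitem[Kennedy et~al.(2023)]{kennedy2023}
Kennedy, E. H., Balakrishnan, S., and Wasserman, L. (2023). Semiparametric counterfactual density estimation. \emph{Biometrika}, 110, 875--896.

\bibitem[Levis et~al.(2024)]{levis2024}
Levis, A. W., Kennedy, E. H., and Keele, L. (2024). Nonparametric identification and efficient estimation of causal effects with instrumental variables. arXiv:2402.09332.

\bibitem[Luedtke(2024)]{luedtke2024}
Luedtke, A. (2024). Simplifying debiased inference via automatic differentiation and probabilistic programming. arXiv:2405.08675.

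\bibitem[Ogburn et~al.(2015)]{ogburn2015}
Ogburn, E. L., Rotnitzky, A., and Robins, J. M. (2015). Doubly robust estimation of the local average treatment effect curve. \emph{Journal of the Royal Statistical Society, Series B}, 77, 373--396.

\bibitem[Robins et~al.(1994)]{robins1994}
Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89, 846--866.

\bibitem[Rotnitzky et~al.(2021)]{rotnitzky2021}
Rotnitzky, A., Smucler, E., and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. \emph{Biometrika}, 108, 231--238.

\bibitem[Syrgkanis et~al.(2019)]{syrgkanis2019}
Syrgkanis, V., Lei, V., Oprescu, M., Hei, M., Battocchi, K., and Lewis, G. (2019). Machine learning estimation of heterogeneous treatment effects with instruments. arXiv:1905.10176.

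\bibitem[Takatsu et~al.(2023)]{takatsu2023}
Takatsu, K., Levis, A. W., Kennedy, E. H., Kelz, R., and Keele, L. (2023). Doubly robust machine learning for an instrumental variable study of surgical care for cholecystitis. arXiv:2307.06269.

\bibitem[van~der Vaart(1998)]{vdv1998}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wang and Tchetgen~Tchetgen(2018)]{wang2018}
Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. \emph{Journal of the Royal Statistical Society, Series B}, 80, 531--550.

\end{thebibliography}

\begin{appendices}

\section{Proofs of Results in Section~\ref{sec:marginal}}

\begin{proof}[Proof of Lemma~\ref{lem:VM}]
We check the hypothesis of Lemma~\ref{lem:newton} in each row of the table. Conditional expectations given $X$ are finite, since each $G$ is affine in $(A,Y)$ with coefficients determined by $X$ and the binary $Z$.

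\emph{Regressions.} Here $\E(G\mid X)=\pi_z(\mu_z-\bar\mu_z)$, so $\bar\mu_z+G/\bar\pi_z$ has conditional mean $\mu_z+(\bar\pi_z-\pi_z)(\bar\mu_z-\mu_z)/\bar\pi_z$. Subtract the case $z=0$ from the case $z=1$, using $\bar\pi_0-\pi_0=-(\bar\pi_1-\pi_1)$. The same holds with $A$ in place of $Y$, so
\begin{equation}\label{eq:phi}
\E(\bar\phi_y\mid X)=\gamma+b_y,\qquad \E(\bar\phi_a\mid X)=\delta+b_a .
\end{equation}

\emph{ATE.} By \eqref{eq:phi} and $\gamma=\delta\Psi$, we have $\E(G\mid X)=\delta(\Psi-\bar\Psi)+b_y-\bar\Psi b_a$. Hence
\begin{equation}\label{eq:T}
\E(\bar T\mid X)=\Psi+b_\Psi ,
\end{equation}
and taking expectations gives $R_\xi$.

\emph{LATE.} By \eqref{eq:phi} and $\E(\gamma)=\Delta\chi$, we have $\E(G)=\Delta(\chi-\bar\chi)+\E(b_y-\bar\chi b_a)$. Since $\dot\chi(\bar P)=G/\bar\Delta$, this gives $R_\chi$.

\emph{ATT.} By \eqref{eq:T},
\[
\E(G\mid X)=\rho(\bar\Psi-\bar\zeta)+\bar\rho(\Psi+b_\Psi-\bar\Psi)
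=\rho(\Psi-\bar\zeta)+\bar\rho\,b_\Psi-(\bar\rho-\rho)(\bar\Psi-\Psi).
\]
The first term on the right has mean $p(\zeta-\bar\zeta)$. Since $\dot\zeta(\bar P)=G/\bar p$, this gives $R_\zeta$.

In the last three cases, the function averaged in the remainder is a difference of integrable functions, so its mean exists. Taking $\bar P=P$ shows that $\E(\dot\theta)=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:EIF}]
Let $\mathcal X_k$ be the set of covariate values at which $|\mu_z|$, $|\lambda_z|$, $1/\pi_z$ for $z=0,1$ and, unless $\theta=\chi$, $1/|\delta|$ are at most $k$. The events $B_k=\{X\in\mathcal X_k,\ |A|+|Y|\le k\}$ increase to an event of probability one. Consider the bounded, mean-zero functions $s$ that vanish outside some $B_k$. They form a linear space. It is dense in $L_2^0(P)$, because a function orthogonal to it is constant on every $B_k$, and hence constant.

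Fix such an $s$, and let $dP_\epsilon=(1+\epsilon s)\,dP$ for small $|\epsilon|$. This is a regular submodel with score $s$, and Bayes' rule gives
\[
\E_{P_\epsilon}(f\mid W)-\E(f\mid W)=\epsilon\,\frac{\E[\{f-\E(f\mid W)\}s\mid W]}{1+\epsilon\,\E(s\mid W)} .
\]
Thus $\pi_z,\mu_z,\lambda_z,\rho$ are unchanged outside $\mathcal X_k$, and change by $O(\epsilon)$ uniformly on it. The same follows for $\gamma$, $\delta$ and, unless $\theta=\chi$, for $\Psi$. Hence $P_\epsilon$ satisfies Assumption~\ref{ass:defined}, and the expectations defining $\theta$, together with $\theta$ itself, change by $O(\epsilon)$.

Every term of $R_\theta(P,P_\epsilon)$ is a product of two such changes, with a coefficient that is bounded wherever the product is nonzero. So $R_\theta(P,P_\epsilon)=O(\epsilon^2)$. Lemma~\ref{lem:VM}, with $(P,P_\epsilon)$ in place of $(\bar P,P)$, now gives
\[
\theta(P_\epsilon)-\theta(P)=\E_{P_\epsilon}(\dot\theta)-R_\theta(P,P_\epsilon)=\epsilon\,\E(\dot\theta s)+O(\epsilon^2).\qedhere
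\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\widehat f$ be computed from the training sample, with $\|\widehat f-f\|=o_P(1)$. Given that sample, Chebyshev's inequality bounds the probability that $\sqrt n\,|(\Pn-\E)(\widehat f-f)|>c$ by $\min(1,\|\widehat f-f\|^2/c^2)$. The mean of this bound tends to zero, so
\begin{equation}\label{eq:split}
\Pn\widehat f=\Pn f+\E(\widehat f-f)+o_P(n^{-1/2}).
\end{equation}

For (i), apply \eqref{eq:split} to $\widehat f=\dot\theta(\widehat P)$ and add $\theta(\widehat P)$ to both sides. By Lemma~\ref{lem:VM},
\[
\theta(\widehat P)+\E(\widehat f-\dot\theta)=\theta+R_\theta(\widehat P,P),
\]
which is the claim.

For (ii), apply \eqref{eq:split} to $\widehat f=\widehat\phi_y-\chi\widehat\phi_a$, with $f=\Delta\dot\chi$. By \eqref{eq:phi},
\[
\Pn\widehat\phi_y-\chi\,\Pn\widehat\phi_a=\Delta\,\Pn\dot\chi+(R_y-\chi R_a)+o_P(n^{-1/2}).
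\]
Also $\Pn\widehat\phi_a=\Delta+o_P(1)$, by \eqref{eq:split}, the law of large numbers and $|\E(\widehat\phi_a-\phi_a)|\le\|\widehat\phi_a-\phi_a\|$. Divide the display by $\Pn\widehat\phi_a$, which is nonzero with probability tending to one, and use $\Pn\dot\chi=O_P(n^{-1/2})$.

Part (iii) follows from the central limit theorem and Corollary~\ref{cor:EIF}.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:projection}}

\begin{proof}[Proof of Theorem~\ref{thm:projection}]
Conditioning on $V$ does not change $\pi_z,\mu_z,\lambda_z$ or $\rho$, because $V$ is a function of $X$. Lemma~\ref{lem:VM}, applied to the conditional law, therefore gives $\E(\widehat T_\theta-T_\theta\mid V)=R_\theta(V)$. Hence $\E(\widehat\varphi_{\beta_0}-\varphi_{\beta_0})=R_{n,\theta}$.

Since $\widehat\beta$ is consistent, we may use (1) in the first equality below, and then (2), \eqref{eq:split} and (3) in the second:
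\begin{align*}
\Pn\widehat\varphi_{\widehat\beta}
&=\Pn\widehat\varphi_{\beta_0}+\E(\widehat\varphi_{\widehat\beta}-\widehat\varphi_{\beta_0})+o_P(n^{-1/2})\\
&=\Pn\varphi_{\beta_0}+R_{n,\theta}+\{J+o_P(1)\}(\widehat\beta-\beta_0)+o_P(n^{-1/2}).
\end{align*}
The left side is $o_P(n^{-1/2})$, and $\Pn\varphi_{\beta_0}=O_P(n^{-1/2})$. Solving for $\widehat\beta-\beta_0$ gives the result.
\end{proof}

\section{The Consistency Condition Revisited}\label{app:example}

We show that $L_2$ consistency of the nuisance functions does not suffice in Theorem 2 of \citet{levis2024}. Let $X$ be uniform on $(0,1)$, $Z$ Bernoulli$(1/2)$ and $Y$ standard normal, all independent, and let $A=Z$. Take $\theta=\xi$, $V=\emptyset$, $w=1$ and $m_\beta=\beta$, so that $\beta_0=0$. Use the true regressions $\widehat\mu_z=0$ and $\widehat\lambda_z=z$. Set $\widehat\pi_1=n^{-1/2}$ when $X<n^{-1/2}$, and $\widehat\pi_1=1/2$ otherwise.

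Then $\|\widehat\pi_1-\pi_1\|\to0$ and $R_{n,\xi}=0$. For each fixed nuisance value, the functions $\bar\varphi_\beta=\bar T-\beta$ are translates of one square-integrable function. They therefore form a Donsker class, and $\bar J=-1$. The estimator is
\[
\widehat\beta=\Pn\{(2Z-1)Y/\widehat\pi_Z\}.
\]
Given all $(X_i,Z_i)$, the variable $\sqrt n\,\widehat\beta$ is centered normal with variance $\Pn(\widehat\pi_Z^{-2})=N+O(1)$, where $N$ counts the observations with $X_i<n^{-1/2}$ and $Z_i=1$. Since $N/\sqrt n\to1/2$ in probability,
\[
n^{1/4}\,\widehat\beta\overset{d}{\to}\mathcal N(0,1/2).
\]
Thus $\widehat\beta$ is consistent and all the hypotheses of that theorem hold, but its conclusion would give $\widehat\beta=O_P(n^{-1/2})$. Theorem~\ref{thm:main} is unaffected, since its hypotheses concern the influence functions themselves.

\end{appendices}

\end{document}
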